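\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cm}{cm}

\title{Computing the Cosine Measure Faster than Vertex Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cosine measure of a positive spanning set of $\R^n$ can be computed exactly by enumerating the bases in the set or, more efficiently, the vertices of an associated polytope. This paper gives exact algorithms whose worst-case cost is below the worst-case number of vertices. The first is deterministic and treats every positive basis in $O(2.159^n)$ operations. The number of bases and the number of vertices are shown to grow like $(2.6180\ldots)^n$ and $(2.1605\ldots)^n$ in the worst case. The second is a Las Vegas algorithm. For each fixed $k\ge3$ it treats every positive spanning set of size $n+k$ in $O(n^{k-\delta_k})$ expected operations, where $\delta_k>0$, although there can be $\Omega(n^k)$ vertices. Both algorithms are reductions to the $(\max,+)$-product of matrices, for which truly subcubic algorithms were found recently. In addition, the cosine measure of any positive basis is approximated to any fixed relative accuracy in $O(1.97^n)$ operations.
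\end{abstract}

\section{Introduction}

Positive spanning sets go back to Davis \cite{Davis}. They supply the polling directions of direct search methods in derivative-free optimization, and the guarantees for these methods depend on the cosine measure of the set \cite{Kolda}.

Hare and Jarry-Bolduc \cite{HJ} proved that the cosine measure of a finite positive spanning set can be found exactly by examining every basis that the set contains. They asked for a faster procedure that exploits the structure of positive bases, and for the largest number of bases in a positive basis of intermediate size. Regis \cite{Regis} proposed an enumeration of Karush--Kuhn--Tucker points. Hare and Sun \cite{HS} recast the problem as norm maximization over a polytope and enumerated only the vertices of that polytope. Among general exact methods, theirs appears to have the best worst-case bound. On positive bases, the upper bound theorem \cite{McMullen} limits its cost to $O(2.599^n)$. The general problem is NP-hard \cite{JM}, while orthogonally structured positive bases can be treated in polynomial time \cite{HJKR}.

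Improving on vertex enumeration meets a known obstacle. As shown in Proposition~\ref{prop:converse}, positive bases of size $n+3$ already encode the maximum-weight triangle problem, for which no truly subcubic algorithm was known until 2026. Alman and Vassilevska Williams \cite{AVW} then found one, and deterministic versions for real weights followed \cite{CIMY,BZ}. For a maximal positive basis the polytope is a parallelepiped, and these algorithms apply at once through the reduction of Williams \cite{Williams}. No novelty is claimed for that case. In general the polytope is not a product, and the norm of a vertex is not given as a sum of pairwise terms.

This paper goes below the number of vertices for all positive bases, and for all positive spanning sets of size $n+k$ with $k\ge3$ fixed. The worst-case costs are as follows. The first two entries of the first row are sharp up to polynomial factors, and are also proved here.
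\begin{center}
\begin{tabular}{lccc}
\hline
Input & All bases \cite{HJ} & All vertices \cite{HS} & This paper\\
\hline
Positive basis & $(2.6180\ldots)^n$ & $(2.1605\ldots)^n$ & $O(2.159^n)$\\
Positive spanning set, size $n+k$ & $\Omega(n^k)$ & $\Omega(n^k)$ & $O(n^{k-\delta_k})$ expected\\
\hline
\end{tabular}
\end{center}
The main new tools are a weighted form of the upper bound theorem (Lemma~\ref{lem:ubt}) and an identity that turns a norm comparison into a sum over the edges of a triangle (Lemma~\ref{lem:identity}). The margin over vertex enumeration is small. It is inherited from the $(\max,+)$-product and grows with any improvement there.

Section~\ref{sec:prel} collects definitions and the results quoted from the literature. Section~\ref{sec:main} describes the two algorithms and proves that they are exact. Section~\ref{sec:complexity} bounds their cost and compares it with the two enumeration methods. Section~\ref{sec:conclusion} records what remains open.

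\section{Preliminaries}\label{sec:prel}

As in \cite{HJ}, cost is the number of operations on real numbers: arithmetic, square roots and comparisons. Operations on indices are counted as usual. The notation $O^*$ hides a factor polynomial in the number of input vectors. The all-ones vector is $\one$, and the coordinate vectors are $e_i$.

\begin{definition}[Positive spanning set and positive basis]
A set $\Pe^n_s=\{d_1,\dots,d_s\}$ of nonzero vectors is a positive spanning set of $\R^n$ if every vector of $\R^n$ is a nonnegative combination of its elements. It is a positive basis, written $\D^n_s$, if no proper subset has this property.
\end{definition}

Throughout, the $d_i$ are scaled to unit length, $D=[d_1\ \cdots\ d_s]$, and $k=s-n$. A set is positive spanning if and only if it spans $\R^n$ and has a linear dependency with all coefficients positive. A positive basis has $1\le k\le n$ \cite{Davis}.

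\begin{definition}[Cosine measure and associated polytope]
The cosine measure is $\cm(\Pe^n_s)=\min_{\|u\|=1}\max_i d_i^\top u$, and a minimizer is a cosine vector. The polytope of $\Pe^n_s$ is $P=\{x\in\R^n: D^\top x\le\one\}$.
\end{definition}

The ray through a unit vector $u$ leaves $P$ at distance $1/\max_i d_i^\top u$. This gives the following reformulation.

\begin{proposition}[{\cite[Theorem 3.2]{HS}}]\label{prop:polar}
If $x$ is a vertex of $P$ of largest norm, then $\cm(\Pe^n_s)=1/\|x\|$ and $x/\|x\|$ is a cosine vector.
\end{proposition}

\begin{theorem}[Upper bound theorem \cite{McMullen,Ziegler}]\label{thm:mcmullen}
An $m$-dimensional polytope with at most $m+k$ facets has at most
\[
U(m,k)=\binom{\lfloor m/2\rfloor+k}{k}+\binom{\lfloor (m-1)/2\rfloor+k}{k}
\]
vertices. For $m\ge2$, the dual of the cyclic $m$-polytope with $m+k$ vertices attains the bound.
\end{theorem}

Degeneracy is handled by the standard lexicographic perturbation.

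\begin{lemma}[{\cite{Avis}}]\label{lem:lex}
Let $Q=\{w\in\R^p: w\ge0,\ Gw=b\}$ be nonempty and bounded, where $G\in\R^{k\times p}$ has rank $k$. A lexicographic perturbation $b'$ of $b$ gives a simple polytope $Q'=\{w\ge0:Gw=b'\}$ of dimension $p-k$, each of whose vertices has exactly $k$ positive coordinates. Let $\F$ be the family of the supports of these vertices. The basic solutions of $Gw=b$ with bases $B\in\F$ are exactly the vertices of $Q$, possibly repeated. Given a point of $Q$, the family $\F$ can be listed in $p^{O(1)}|\F|$ operations.
\end{lemma}

Let $A=[a_1\ \cdots\ a_s]$ be a $k\times s$ matrix whose rows form a basis of $\ker D$. The dependencies among the $d_i$ are then the vectors $A^\top y$. Two distinct indices $i,i'$ are called \emph{twins} if $a_{i'}$ is a positive multiple of $a_i$. The next fact comes from Shephard's diagrams of positive bases \cite{Shephard}. Its short proof is included.

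\begin{lemma}\label{lem:twins}
A positive basis $\D^n_{n+k}$ has $k$ disjoint pairs of twins.
\end{lemma}
\begin{proof}
Some $y$ has $A^\top y>0$. Hence the $a_i$ are nonzero and generate a pointed cone of dimension $k$, which has at least $k$ extreme rays. Suppose that an extreme ray contains $a_i$ for only one index $i$. A linear function exposing this ray gives a dependency whose $i$th coefficient is zero and whose other coefficients are positive. The vectors other than $d_i$ span $\R^n$, since $A^\top y$ expresses $d_i$ in terms of them. So they span positively, contrary to minimality. Each extreme ray therefore provides a pair of twins.
\end{proof}

The $(\max,+)$-product of matrices $X$ and $Y$ has entries $\max_j(X_{ij}+Y_{jl})$.

\begin{theorem}[\cite{CIMY,BZ}, building on \cite{AVW}]\label{thm:maxplus}
For some $\tau\in(2,3)$, the $(\max,+)$-product of two real $N\times N$ matrices can be computed deterministically in $O(N^\tau)$ operations. One may take $\tau=2.9997$ by \cite[Section 4]{CIMY}, and $\tau=2.993$ by \cite[Theorem 1.1]{BZ}.
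\end{theorem}

Fix such a $\tau$ and put $\delta=3-\tau$. Numerical values below use $\tau=2.993$. One product and $O(N^2)$ further operations find a triangle of maximum weight in a complete tripartite graph with at most $N$ nodes in each part. For integer weights of absolute value at most $L$, where $L\ge2$, the cost can be lowered to $O(N^{2.372}L\log^{O(1)}L)$ by fast matrix multiplication \cite{Zwick,ADVXXZ}.

A hyperplane \emph{crosses} a set if it meets the set without containing it.

\begin{theorem}[Partition theorem \cite{Matousek}]\label{thm:partition}
Fix $d\ge2$ and $\eta>0$. Given $N$ points of $\R^d$ and an integer $2\le q<N$, one can compute deterministically, in $O(N^{1+\eta})$ operations, a partition of the points into classes of size between $q$ and $2q$, and for each class a relatively open (possibly unbounded) simplex containing it, such that every hyperplane crosses $O((N/q)^{1-1/d})$ of the simplices.
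\end{theorem}

\section{Main results}\label{sec:main}

Both algorithms divide the vertices of $P$ into families, and search a whole family with one maximum-weight triangle computation. They differ in how the families are found.

\subsection{An algorithm based on twins}

The map $x\mapsto z=\one-D^\top x$ is an affine bijection from $P$ onto
\[
Z=\{z\in\R^s: z\ge0,\ Az=A\one\},
\]
with inverse $z\mapsto(DD^\top)^{-1}D(\one-z)$. Let $K$ be a collection of disjoint pairs of twins. For each $c=\{i,i'\}\in K$, with $a_{i'}=\mu_ca_i$, delete the column $a_{i'}$ and merge the two coordinates into $w_c=z_i+\mu_cz_{i'}$. Keep the other coordinates. This maps $Z$ onto the polytope
\[
Q=\{w\ge0: Gw=A\one\},
\]
where $G$ consists of the remaining columns.

A point of $Z$ or $Q$ is a vertex exactly when the columns in its support are independent. Thus the vertices of $Z$ are obtained, each once, by taking a vertex $w$ of $Q$ and choosing
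\[
(z_i,z_{i'})=(w_c,0)\quad\text{or}\quad(z_i,z_{i'})=(0,w_c/\mu_c)\qquad\text{for each }c=\{i,i'\}\in K.
\]
Let $j(w)$ be the number of $c\in K$ with $w_c>0$. The $2^{j(w)}$ vertices of $P$ that arise from $w$ form a set
\begin{equation}\label{eq:fibre}
\Pi_w=\{x_0+\sigma_1v_1+\dots+\sigma_{j(w)}v_{j(w)}:\ \sigma_i=\pm1\},
\end{equation}
where $x_0,v_1,\dots,v_{j(w)}$ are computed from $w$ in $O^*(1)$ operations.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The cosine measure by merging twins}\label{alg:one}
Input: a finite positive spanning set $\Pe^n_s$.\;
\textbf{1.} Compute $A$. Let $K$ be a largest collection of at most $k$ disjoint pairs of twins.\;
\textbf{2.} List the vertices of $Q$ by Lemma~\ref{lem:lex}, starting from the image of $z=\one$. Remove repetitions by sorting.\;
\textbf{3.} For each vertex $w$ of $Q$, find a longest vector of $\Pi_w$ by Lemma~\ref{lem:cube}.\;
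\textbf{4.} For the longest vector $x$ found, return $1/\|x\|$ and $x/\|x\|$.\;
\end{algorithm}

Step 3 is the split-and-list method of Williams \cite{Williams}.

\begin{lemma}\label{lem:cube}
Let $R$ be the largest norm in $\Pi_w$, and let $j=j(w)$.
\begin{itemize}
\item[i.] A vector of $\Pi_w$ of norm $R$ can be found in $O^*(2^{\tau j/3})$ operations.
\item[ii.] For $0<\epsilon\le1/2$, a vector of $\Pi_w$ of norm at least $R/(1+\epsilon)$ can be found in $O^*(1.73^{j}\epsilon^{-1}\log^{O(1)}(1/\epsilon))$ operations.
\end{itemize}
\end{lemma}
\begin{proof}
Divide the signs in \eqref{eq:fibre} into three groups of size at most $\lceil j/3\rceil$. List the partial sums $y_1,y_2,y_3$ of the three groups, with $x_0$ included in $y_1$. Then
\[
\|y_1+y_2+y_3\|^2=(\|y_1\|^2+2y_1^\top y_2)+(\|y_2\|^2+2y_2^\top y_3)+(\|y_3\|^2+2y_3^\top y_1)
\]
is the weight of a triangle in a tripartite graph with $O(2^{j/3})$ nodes. This proves (i).

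The second and third lists are closed under negation. So each $y_i$ is half the sum or half the difference of two elements of $\Pi_w$, and $\|y_i\|\le R$. The largest absolute value $\Lambda$ of an edge weight thus satisfies $0<\Lambda\le3R^2$. Round each weight down, by binary search, to a multiple of $\epsilon\Lambda/9$. Each triangle loses at most $\epsilon R^2$, so an optimal triangle for the rounded weights has true weight at least $(1-\epsilon)R^2\ge R^2/(1+\epsilon)^2$. After scaling, the rounded weights are integers of size $O(1/\epsilon)$. Since $2^{2.372/3}<1.73$, part (ii) follows.
\end{proof}

\subsection{An algorithm that needs no twins}

A general positive spanning set may have no twins. Let $k\ge3$ be fixed, and set $E=[\one\ \ {-D^\top}]\in\R^{s\times(n+1)}$. If $(t,x)\ne0$ and $t\one-D^\top x\ge0$, then $t>0$ and $x/t\in P$. The matrix $E$ is injective: multiplying $t\one=D^\top x$ by a positive dependency gives $t=0$, and then $x=0$. Define linear maps by
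\[
(t(z),x(z))=(E^\top E)^{-1}E^\top z\qquad(z\in\R^s),
\]
and let $\Gamma=[g_1\ \cdots\ g_s]$ be a $(k-1)\times s$ matrix whose kernel is the range of $E$.

The cone $\{z\ge0:\Gamma z=0\}$ is then a cone over $P$. The supports of its extreme rays are the \emph{positive circuits}, that is, the index sets of the minimal dependent subfamilies of the $g_i$ whose dependency $z$ can be taken positive. They have at most $k$ elements. The \emph{value} of a positive circuit is the squared norm of the corresponding vertex $x(z)/t(z)$. For $\rho\ge0$, let $M^\rho$ be the symmetric matrix with
\[
z^\top M^\rho z=\|x(z)\|^2-\rho\,t(z)^2 .
\]
The value exceeds $\rho$ exactly when $z^\top M^\rho z>0$.

For $v_1,\dots,v_k\in\R^{k-1}$, let $\Delta_j(v_1,\dots,v_k)$ be $(-1)^j$ times the determinant of these vectors with $v_j$ omitted. By Cramer's rule, a $k$-tuple of indices forms a positive circuit of size $k$ if and only if $\Delta_1,\dots,\Delta_k$ are all positive or all negative at the corresponding vectors $g_i$. A tuple with a repeated index fails this test, because $k\ge3$.

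Zero vectors $g_i$ lie in no such circuit, and positive scaling does not affect the test. Apply Theorem~\ref{thm:partition} to the distinct points $i\,g_i/\|g_i\|$ with $g_i\ne0$, taking $d=k-1$ and
\[
q=\big\lceil s^{1/(1+(k-1)\delta)}\big\rceil .
\]
(If there are at most $q$ points, use a single class.) Intersect each simplex with an open cube containing all the points. The resulting \emph{cells} are relative interiors of polytopes with $O(1)$ vertices.

\begin{definition}[Boxes and slices]
A box is a product of $k$ classes, regarded as a set of $k$-tuples of indices. It is clear if each $\Delta_j$ has a constant sign in $\{-,0,+\}$ on the product of the corresponding cells. A clear box is full if these $k$ signs are equal and nonzero. A slice is obtained from a full box by fixing the first $k-3$ indices.
\end{definition}

Every tuple in a full box is a positive circuit. The other clear boxes contain no positive circuit of size $k$.

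\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The cosine measure of a positive spanning set of size $n+k$}\label{alg:two}
Input: a positive spanning set $\Pe^n_{n+k}$ with $k\ge3$. Below, $\rho$ is the largest value evaluated so far (initially $0$).\;
\textbf{1.} Compute $\Gamma$ and the cells, and classify the boxes.\;
\textbf{2.} Evaluate all positive circuits of size less than $k$, and all those in boxes that are not clear.\;
\textbf{3.} Take the slices in uniformly random order. Test by Proposition~\ref{prop:slice} whether the slice contains a value above $\rho$. If it does, evaluate all of its circuits.\;
\textbf{4.} For the best vertex $x$ found, return $1/\|x\|$ and $x/\|x\|$.\;
\end{algorithm}

Within a slice, the coefficients of the dependency vary with the tuple, so $z^\top M^\rho z$ is not a sum of terms that each involve two indices. The next lemma shows that it becomes one after division by a positive number.

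\begin{lemma}\label{lem:identity}
Let $u_1,u_2,u_3\in\R^2$ be pairwise independent, and let $\zeta\in\R^3$ be positive with $\sum_i\zeta_iu_i=0$. For every symmetric $3\times3$ matrix $M$, the number $\zeta^\top M\zeta$ has the same sign as $W_{12}+W_{13}+W_{23}$, where
\begin{equation}\label{eq:W}
W_{ij}=\frac{1}{|\det(u_i,u_j)|}\left(2M_{ij}-u_i^\top u_j\Big(\frac{M_{ii}}{\|u_i\|^2}+\frac{M_{jj}}{\|u_j\|^2}\Big)\right).
\end{equation}
\end{lemma}
\begin{proof}
By Cramer's rule, $\zeta$ can be scaled so that $\zeta_l=|\det(u_i,u_j)|$ whenever $\{i,j,l\}=\{1,2,3\}$. The inner product of the dependency with $\zeta_iu_i/\|u_i\|^2$ gives
\[
\zeta_i^2=-\sum_{j\ne i}\zeta_i\zeta_j\,\frac{u_i^\top u_j}{\|u_i\|^2}.
\]
Substituting this in the diagonal terms of $\zeta^\top M\zeta$ yields
\[
\zeta^\top M\zeta=\sum_{i<j}\zeta_i\zeta_j\,|\det(u_i,u_j)|\,W_{ij}=\zeta_1\zeta_2\zeta_3\,(W_{12}+W_{13}+W_{23}).\qedhere
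\]
\end{proof}

\begin{proposition}\label{prop:slice}
Given access to the entries of $\Gamma$ and $M^\rho$, one can decide in $O(q^\tau)$ operations whether a slice contains a circuit of value greater than $\rho$.
\end{proposition}
\begin{proof}
Let $S$ be the set of the $k-3$ fixed indices. The vectors $g_a$, $a\in S$, are independent, so their orthogonal complement in $\R^{k-1}$ is a plane $H$. Identify $H$ with $\R^2$. For each index $i$ in the last three classes, write
\[
g_i=u_i+\sum_{a\in S}c_{ai}g_a\quad(u_i\in H),\qquad y_i=e_i-\sum_{a\in S}c_{ai}e_a .
\]
Then $\Gamma y_i=u_i$.

Let $S\cup\{i,j,l\}$ be a circuit of the slice, with positive dependency $z$. The vector $z-z_iy_i-z_jy_j-z_ly_l$ is supported on $S$, and its image under $\Gamma$ lies in $H$. So the image is zero, and then the vector is zero. Hence
\[
z=z_iy_i+z_jy_j+z_ly_l\qquad\text{and}\qquad z_iu_i+z_ju_j+z_lu_l=0 .
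\]
Any two of $u_i,u_j,u_l$ are independent, since any $k-1$ vectors of the circuit are. Apply Lemma~\ref{lem:identity} with $M_{ij}=y_i^\top M^\rho y_j$. The value of the circuit exceeds $\rho$ if and only if $W_{ij}+W_{il}+W_{jl}>0$.

The weight $W_{ij}$ in \eqref{eq:W} does not depend on $l$. It costs $O(1)$ operations, as each $y_i$ has at most $k-2$ nonzero entries. One maximum-weight triangle computation on the three classes therefore decides the question.
\end{proof}

\begin{theorem}\label{thm:exact}
Algorithms~\ref{alg:one} and~\ref{alg:two} always return the exact cosine measure and a cosine vector.
\end{theorem}
\begin{proof}
The sets $\Pi_w$ partition the vertices of $P$, so Algorithm~\ref{alg:one} finds a longest vertex. In Algorithm~\ref{alg:two}, each positive circuit is evaluated in Step 2 or lies in a slice. A slice is skipped only if none of its values exceeds one already found. So this algorithm also finds a longest vertex. Proposition~\ref{prop:polar} completes the proof.
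\end{proof}

\section{Complexity}\label{sec:complexity}

\subsection{Positive bases}

By Lemmas~\ref{lem:lex} and~\ref{lem:cube}, the cost of Algorithm~\ref{alg:one} is
\begin{equation}\label{eq:cost}
O^*\Big(|\F|+\sum_w 2^{\tau j(w)/3}\Big),
\end{equation}
where $w$ runs over the vertices of $Q$. The polytope $P$ has $\sum_w2^{j(w)}$ vertices. In particular, on any positive spanning set the cost is $O^*(U(n,k))$, which is the bound for vertex enumeration.

Sharp estimates of these sums require an upper bound theorem with weights. The proof below uses the random sampling argument of Clarkson and Shor \cite{CS}, which is related to the upper bound theorem in \cite{Clarkson}. Here the probabilities are unequal, and two opposite objectives are combined.

\begin{lemma}\label{lem:ubt}
Let $\F$ be as in Lemma~\ref{lem:lex}. For all $\pi_1,\dots,\pi_p\in[0,1]$,
\[
\sum_{B\in\F}\ \prod_{c\in B}\pi_c\prod_{c\notin B}\sqrt{1-\pi_c}\ \le\ 1 .
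\]
\end{lemma}
\begin{proof}
Choose a linear function $f$ with distinct values at the vertices of $Q'$. The edges at the vertex with support $B$ correspond to the coordinates $c\notin B$: along edge $c$, the support is $B\cup\{c\}$. Split the complement of $B$ into $B^-$ and $B^+$, according to whether $f$ decreases or increases along the edge.

Form a random set $T$ by including each $c$ independently with probability $\pi_c$. Suppose that $B\subseteq T$ and $B^-\cap T=\emptyset$. Then the vertex lies in the face of points supported on $T$, and $f$ increases along all its edges in that face. It is therefore the unique minimizer of $f$ on the face. So these events are disjoint for different $B$. The same holds for $-f$, and thus
\[
\sum_{B\in\F}\prod_{c\in B}\pi_c\prod_{c\in B^-}(1-\pi_c)\le1,\qquad
\sum_{B\in\F}\prod_{c\in B}\pi_c\prod_{c\in B^+}(1-\pi_c)\le1 .
\]
The Cauchy--Schwarz inequality gives the claim.
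\end{proof}

For $\lambda\ge1$, let $\kappa(\lambda)$ be the solution $\kappa>\lambda$ of
\begin{equation}\label{eq:kappa}
(1-\lambda/\kappa)(\kappa^2-1)^2=1 .
\end{equation}
It is unique because the left side increases with $\kappa$. Substitution shows that
\[
2.1605<\kappa(2)<2.1606,\qquad \kappa(2^{2.993/3})<2.159,\qquad \kappa(1.73)<1.97 .
\]

\begin{corollary}\label{cor:weighted}
For a positive basis of $\R^n$ and any $\lambda\ge1$,
\[
\sum_w\lambda^{j(w)}\le\sum_{B\in\F}\lambda^{|B\cap K|}\le\kappa(\lambda)^n .
\]
\end{corollary}
\begin{proof}
Each vertex $w$ is the basic solution of some $B\in\F$, and this $B$ contains its support. This gives the first inequality.

By Lemma~\ref{lem:twins}, $Q$ has $k$ merged coordinates and $m=n-k$ others. Write $\kappa=\kappa(\lambda)$. In Lemma~\ref{lem:ubt}, take $\pi_c=\lambda/\kappa$ for $c\in K$ and $\pi_c=1-\kappa^{-2}$ otherwise. If $|B\cap K|=k-r$, the term of $B$ is
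\[
\Big(\frac\lambda\kappa\Big)^{k-r}(1-\kappa^{-2})^r\Big(1-\frac\lambda\kappa\Big)^{r/2}\kappa^{-(m-r)}
=\frac{\lambda^{k-r}}{\kappa^n}\Big((\kappa^2-1)\sqrt{1-\lambda/\kappa}\Big)^r .
\]
By \eqref{eq:kappa}, this equals $\lambda^{|B\cap K|}/\kappa^n$.
\end{proof}

\begin{theorem}\label{thm:pb}
On every positive basis of $\R^n$, Algorithm~\ref{alg:one} computes the exact cosine measure deterministically in
\[
O^*\big(\kappa(2^{\tau/3})^n\big)=O(2.159^n)
\]
operations. For $0<\epsilon\le1/2$, a unit vector $u$ with $\max_id_i^\top u\le(1+\epsilon)\cm(\D^n_s)$ can be found deterministically in $O(1.97^n\epsilon^{-1}\log^{O(1)}(1/\epsilon))$ operations.
\end{theorem}
\begin{proof}
Corollary~\ref{cor:weighted} with $\lambda=2^{\tau/3}$ bounds both terms of \eqref{eq:cost}. For the second statement, use Lemma~\ref{lem:cube}(ii) in Step 3 and take $\lambda=1.73$. The vertex $x$ found gives $u=x/\|x\|$, for which $\max_id_i^\top u=1/\|x\|$.
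\end{proof}

It remains to show that neither enumeration method can match Theorem~\ref{thm:pb}. Let $m\ge0$, $k\ge1$, and let $h_1,\dots,h_k\in\R^m$ have positive entries and norm less than $1$. Put $\beta_i=\sqrt{1-\|h_i\|^2}$, and consider the unit vectors
\begin{equation}\label{eq:family}
(h_i,\beta_ie_i),\quad(h_i,-\beta_ie_i)\quad(1\le i\le k),\qquad(-e_j,0)\quad(1\le j\le m)
\end{equation}
in $\R^m\times\R^k$. Their positive span contains $(h_1,0)$ and every $(-e_j,0)$, hence $\R^m\times\{0\}$, and hence everything. Deleting any one vector leaves a coordinate in which one of the two signs no longer occurs. So \eqref{eq:family} is a positive basis of size $n+k$ in dimension $n=m+k$.

The first comparison answers a question from \cite{HJ}.

\begin{proposition}\label{prop:bases}
The largest number of bases in a positive basis $\D^n_{n+k}$ is
\[
\sum_{r\ge0}\binom kr\binom{n-k}r2^{k-r}.
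\]
Its maximum over $k$ is $\big((3+\sqrt5)/2\big)^n=(2.6180\ldots)^n$, up to a factor $O(n)$.
\end{proposition}
\begin{proof}
A set of $n$ columns of $D$ is a basis exactly when the complementary $k$ columns of $A$ are independent. Take $k$ pairs of twins as in Lemma~\ref{lem:twins}. An independent set of $k$ columns consists of $r$ unpaired columns and one column from each of $k-r$ pairs, for some $r$. This gives the upper bound.

For \eqref{eq:family} one may take $A=[I\ \ I\ \ 2H]$, where $H$ has rows $h_i^\top$. The bound is attained when all minors of $H$ are nonzero, as for a small multiple of a positive Cauchy matrix.

Multiplying the formula by $x^n$ and summing over $0\le k\le n$ gives
\[
\sum_{r\ge0}\frac{x^{2r}}{\big((1-x)(1-2x)\big)^{r+1}}=\frac1{1-3x+x^2}.
\]
The coefficient of $x^n$ has order $((3+\sqrt5)/2)^n$. It is a sum of $n+1$ terms, and the term with $k=0$ equals $1$.
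\end{proof}

Let $V(n,k)$ be the largest number of vertices of the polytope of a positive basis $\D^n_{n+k}$.

\begin{lemma}\label{lem:realize}
Let $X$ be a simple $m$-polytope with $m+k$ facets, and let $o$ be a vertex. For a vertex $v$, let $j(v)$ be the number of facets that contain neither $o$ nor $v$. Then $V(m+k,k)\ge\sum_v2^{j(v)}$.
\end{lemma}
\begin{proof}
In suitable affine coordinates, $o=0$ and $X=\{y\ge0: f_i^\top y\le1,\ 1\le i\le k\}$. For $L>0$, the projective map $y\mapsto y/(1+L\one^\top y)$ takes $X$ to the combinatorially equivalent polytope
\[
\{y\ge0:\ (f_i+L\one)^\top y\le1\ \ (1\le i\le k),\quad L\one^\top y<1\}.
\]
This set is compact and nonempty, so by convexity the strict inequality is redundant. Taking $L$ large, one may thus assume that every $f_i$ is positive.

Substitute $y=\eta(\one+x)$ with $\eta>0$ small. The constraints become $-x_j\le1$ and $h_i^\top x\le1$, where $h_i=\eta f_i/(1-\eta f_i^\top\one)$ is positive and has norm less than $1$. In these coordinates, the polytope of \eqref{eq:family} is
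\[
\{(x,x'): x\in X,\ \ \beta_i|x_i'|\le1-h_i^\top x\ \ (1\le i\le k)\}.
\]
The points above a vertex $v$ of $X$ form a face, which is a rectangular box with $2^{j(v)}$ vertices.
\end{proof}

\begin{theorem}\label{thm:compare}
\leavevmode
\begin{itemize}
\item[i.] There is a constant $C>0$ such that $C\,\kappa(2)^n/n^2\le\max_kV(n,k)\le\kappa(2)^n$ for all $n$.
\item[ii.] For all $1\le k\le n$, Algorithm~\ref{alg:one} treats every positive basis $\D^n_{n+k}$ in $O^*\big(V(n,k)\,2^{-\delta k^2/(3n)}\big)$ operations.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bound in (i) is Corollary~\ref{cor:weighted} with $\lambda=2$.

Let $m=n-k\ge2$ be even. By Gale's evenness condition \cite{Ziegler}, the facets $F$ of the cyclic $m$-polytope on $\{1,\dots,n\}$ are the unions of $m/2$ disjoint pairs of cyclically consecutive indices. Apply Lemma~\ref{lem:realize} to its dual, with $o$ corresponding to the facet $\{1,\dots,m\}$. With $J=\{m+1,\dots,n\}$,
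\begin{equation}\label{eq:cyclic}
V(n,k)\ge\sum_F2^{|J\setminus F|}.
\end{equation}

(i) Let $m=2a+2b$ and $k=e+2b$, with integers $a,e\ge0$ and $b\ge1$. The facets made of $a$ pairs within $\{1,\dots,m\}$ and $b$ pairs within $J$ contribute
\[
T(a,b,e)=\binom{a+2b}{a}\binom{e+b}{b}2^e
\]
to \eqref{eq:cyclic}. Summing first over $a$ and $e$ gives
\[
\sum_{a,b,e\ge0}T(a,b,e)\,x^{2a+4b+e}=\frac{1}{(1-x^2)(1-2x)(1-\Phi(x))},\qquad
\Phi(x)=\frac{x^4}{(1-x^2)^2(1-2x)} .
\]
By \eqref{eq:kappa}, $\Phi(1/\kappa(2))=1$, and $1/\kappa(2)<1/2$. The series $\Phi$ has nonnegative coefficients, and those of $x^4$ and $x^5$ are positive. So $1/\kappa(2)$ is the unique pole of least modulus, and it is simple. The coefficient of $x^n$ therefore has order $\kappa(2)^n$. It is a sum of $O(n^2)$ terms, and those with $b=0$ are at most $2^n$. For large $n$, some term with $b\ge1$ is thus $\Omega(\kappa(2)^n/n^2)$.

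(ii) The first step is to show that, for all $1\le k\le n$ and $m=n-k$,
\begin{equation}\label{eq:gap}
V(n,k)\ge U(m,k)\,2^{k^2/n}/(3n).
\end{equation}
Let $m\ge2$ be even. By cyclic symmetry, each index is missing from a fraction $k/n$ of the $U(m,k)$ facets. The mean exponent in \eqref{eq:cyclic} is then $k^2/n$, and Jensen's inequality gives $V(n,k)\ge U(m,k)2^{k^2/n}$. The cube gives the same bound for $m=0$.

Let $m$ be odd. For $k=1$, inequality \eqref{eq:gap} is trivial. For $k\ge2$, adjoining a minimal positive basis of an orthogonal plane shows that $V(n,k)\ge3V(n-2,k-1)$. Now use the even case, together with $U(m,k)\le2n\,U(m-1,k-1)$ and $(k-1)^2/(n-2)\ge k^2/n-2$. This proves \eqref{eq:gap}.

By Theorem~\ref{thm:mcmullen}, $|\F|\le U(m,k)$. H\"older's inequality gives
\[
\sum_w2^{\tau j(w)/3}\le\Big(\sum_w2^{j(w)}\Big)^{\tau/3}|\F|^{\delta/3}\le V(n,k)^{\tau/3}\,U(m,k)^{\delta/3}.
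\]
Substituting these bounds and \eqref{eq:gap} into \eqref{eq:cost} proves (ii).
\end{proof}

Thus the gain over vertex enumeration is exponential for every size $s\ge(1+\alpha)n$, where $\alpha>0$ is fixed. Part (i) also shows that a positive basis of intermediate size can give exponentially more vertices than the $2^n$ of a maximal one.

\subsection{Positive spanning sets of size \texorpdfstring{$n+k$}{n+k}}

Let $k\ge3$ be fixed. Take minimal positive bases in $k$ orthogonal subspaces of nearly equal dimension that together span $\R^n$. The polytope of their union is a product of $k$ simplices and has $\Omega(n^k)$ vertices. Both enumeration methods need at least that many operations.

The next lemma is a regularity statement of the kind found in \cite{FPS,Rubin}. It is proved directly, so that no general position assumption is needed.

\begin{lemma}\label{lem:boxes}
Let $r=s/q$. Each box can be classified in $O(1)$ operations, and $O(r^{k-1/(k-1)})$ boxes are not clear.
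\end{lemma}
\begin{proof}
Every point of a cell is a convex combination, with all coefficients positive, of the vertices of its closure. Each $\Delta_j$ is affine in each argument. So $\Delta_j$ has constant sign on a product of cells if and only if it does not take both a positive and a negative value on the tuples of vertices. This gives the test.

For the count, replace each vertex of each cell by a nearby point of that cell, called a representative. Choose the representatives so close that every nonzero value of every $\Delta_j$ on a tuple of vertices keeps its sign. There are $O(r)$ representatives, each labelled by its cell.

If a box is not clear, some $\Delta_j$ is positive at one tuple of its representatives and negative at another. Pass from the first tuple to the second one position at a time. The sign changes at some step, say in position $l$. Fix the other $k-1$ representatives at that step. Then $\Delta_j$ is a nonconstant affine function of its $l$th argument, and its zero hyperplane crosses the $l$th cell. There are $O(r^{k-1})$ choices of $j$, $l$ and the fixed representatives. By Theorem~\ref{thm:partition}, each leaves $O(r^{1-1/(k-1)})$ choices for the $l$th cell.
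\end{proof}

\begin{theorem}\label{thm:fixedk}
Fix $k\ge3$, and let $\delta_k=\delta/(1+(k-1)\delta)$. On every positive spanning set $\Pe^n_{n+k}$, Algorithm~\ref{alg:two} computes the exact cosine measure in $O(n^{k-\delta_k})$ expected operations. For a given $\gamma>0$, whether $\cm(\Pe^n_{n+k})\ge\gamma$ can be decided deterministically within the same bound.
\end{theorem}
\begin{proof}
Fast multiplication and inversion give the matrices of the maps $t$ and $x$, and of the form $\|x(z)\|^2$, in $O(s^{2.372})$ operations. Any entry of any $M^\rho$ then costs $O(1)$. The rows of $\Gamma$ can be taken as a basis of the row space of $I-E(E^\top E)^{-1}E^\top$. This matrix has rank $k-1$, so elimination finds them in $O(s^2)$ further operations. The partition costs $O(s^2)$, and the circuits of size less than $k$ cost $O(s^{k-1})$. Since $\delta_k<1/2$, all of this is $O(s^{k-\delta_k})$.

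By the choice of $q$, both $q^{-\delta}$ and $r^{-1/(k-1)}$ are $O(s^{-\delta_k})$. Classifying the boxes costs $O(r^k)$. By Lemma~\ref{lem:boxes}, the boxes that are not clear contain $O(s^kr^{-1/(k-1)})$ tuples, each treated in $O(1)$ operations. There are $O(s^k/q^3)$ slices, so by Proposition~\ref{prop:slice} their tests cost $O(s^kq^{-\delta})$ in total.

The full evaluations in Step 3 are bounded by the usual random order argument (see \cite{Chan}). The $i$th slice is evaluated only if its best value strictly exceeds those of all earlier slices, which has probability at most $1/i$. The expected cost of these evaluations is $O(q^3\log s)$. This is within the bound, since $q^3=O(s^{3-3(k-1)\delta_k})$.

For the decision problem, compare the values from Step 2 with $\gamma^{-2}$, and test every slice with $\rho=\gamma^{-2}$. No random order is needed.
\end{proof}

For $k=3$ the bound is $O(n^{2.9931})$. Conversely, every truly subcubic algorithm for this case gives one for maximum-weight triangle, a problem that is subcubically equivalent to the $(\max,+)$-product \cite{VWW}.

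\begin{proposition}\label{prop:converse}
Consider a complete tripartite graph with $N$ nodes in each part and integer weights in $[0,L]$. The maximum weight $w_*$ of a triangle can be found from the cosine measure of one positive basis $\D^n_{n+3}$, where $n=6N-3$, and $O(N^{2.372}+\log(L+2))$ other operations.
\end{proposition}
\begin{proof}
Let $\nu=2N-1$. Let the columns of $S\in\R^{\nu\times2N}$ be the unit vertices of a regular simplex centred at $0$, indexed by the pairs $(i,\sigma)$ with $1\le i\le N$ and $\sigma=\pm1$. The vertices of $\{y:S^\top y\le\one\}$ are the columns of $-\nu S$. Also, $S^\top S$ is $2N/\nu$ times the orthogonal projector onto $\one^\perp$.

For parts $a<b$ with weights $w^{ab}_{ij}$, let $W^{ab}$ be the $2N\times2N$ matrix with entries $\sigma\sigma'w^{ab}_{ij}$. Its rows and columns sum to zero. Hence $Y^{ab}=SW^{ab}S^\top/(2N)^2$ satisfies $\nu^2S^\top Y^{ab}S=W^{ab}$. Let $Y$ be the symmetric $3\nu\times3\nu$ matrix with zero diagonal blocks and upper blocks $Y^{ab}/2$. Every vertex $y$ of the product of three copies of $\{y:S^\top y\le\one\}$ has $\|y\|^2=3\nu^2$. Since the weights are nonnegative, the maximum of $y^\top Yy$ over these vertices is $w_*$.

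Put $\Lambda=1+\|Y\|_F$ and $\epsilon=1/(24\nu^2\Lambda^2)$. Compute a Cholesky factorization $C^\top C=I-\epsilon Y$ by block recursion, in $O(N^{2.372})$ operations. The columns of $C\operatorname{diag}(S,S,S)$ form a positive basis. They are unit vectors because $Y$ has zero diagonal blocks. The vertices of its polytope are the points $C^{-\top}y$, with squared norms $y^\top(I-\epsilon Y)^{-1}y$. Since $\|(I-\epsilon Y)^{-1}-I-\epsilon Y\|\le2\epsilon^2\Lambda^2$,
\[
\big|\cm(\D^n_{n+3})^{-2}-3\nu^2-\epsilon w_*\big|\le6\nu^2\epsilon^2\Lambda^2=\epsilon/4 .
\]
A binary search now determines the integer $w_*$.
\end{proof}

\section{Conclusion and open directions}\label{sec:conclusion}

The exact cosine measure can be computed with fewer operations than the worst-case number of vertices of the associated polytope. The saving is exponential for positive bases, and polynomial for positive spanning sets of size $n+k$ with $k\ge3$ fixed. The analysis also gives the largest number of bases in a positive basis of each size, and the exact exponential growth rate of the largest number of vertices.

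These results are asymptotic. The known subcubic $(\max,+)$-algorithms are not practical, and the bounds count real operations rather than bit operations. The algorithms return one cosine vector, whereas that of \cite{HJ} returns all of them. For a positive basis, all cosine vectors are obtained in $O(2.161^n)$ operations by searching each $\Pi_w$ exhaustively.

No gain over vertex enumeration has been proved for arbitrary positive spanning sets with $s-n$ large, such as those of size $2n$ without twins. An analogue of Lemma~\ref{lem:identity} for three groups of vectors could be a step in that direction. It would also be useful to remove the random order from Algorithm~\ref{alg:two}. Finally, it is open whether every positive basis can be treated exactly in $O(2^n)$ operations. Since $\kappa(16/9)=2$, Theorem~\ref{thm:pb} would give this if Theorem~\ref{thm:maxplus} held with $\tau\le2.49$.

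\end{document}
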